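\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of the Asymptotic Error Formula\\
for Bayes Latent-Variable Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
A hierarchical model with more latent states than the data require is singular,
and its accuracy cannot be read from the Fisher information matrix.
Yamazaki expressed the error of the Bayes latent-variable estimation in such a model
by the largest poles of two zeta functions.
The derivation rests on Watanabe's asymptotic form of the free energy,
whose standard proof resolves the singularities
and studies an empirical process and a state density function in every chart.
The present paper proves the error formula directly in the original parameter space.
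The key observation is that the holomorphic functions dominated by
the square root of the Kullback-Leibler divergence form a closed subspace of a Hilbert space.
One variance calculation then controls the likelihood at all parameters simultaneously,
and one Fourier integral connects the result to the pole.
The remainder has the order $1/n$,
and the true and the learning models may have different supports,
as they do when there are redundant labels.
\end{abstract}

\section{Introduction}
Mixture models and other hierarchical models explain observed data through latent variables.
In a task such as clustering, these variables are themselves the object of the estimation.
Their range is seldom known, so the learning model often has redundant states.
The true parameters then form a set with singularities,
and the Gaussian approximation of the posterior distribution breaks down.

Yamazaki \cite{Yamazaki} determined the error $D(n)$
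of the Bayes latent-variable estimation from $n$ data in this situation.
The proof writes $nD(n)$ as a difference of two average free energies
and applies to each of them Watanabe's formula
\begin{align}
F(n)=\lambda\ln n-(m-1)\ln\ln n+O(1).\label{eq:F}
\end{align}
The first step is a short identity, which we retain.
All of the difficulty is in Eq.~\ref{eq:F}, so we prove this equation instead of citing it.

Eq.~\ref{eq:F} has a stochastic part,
which bounds the fluctuation of the log likelihood relative to the divergence,
and a deterministic part, which evaluates a Laplace integral.
This division is due to Watanabe, whose first proof \cite{Watanabe99,Watanabe01}
is the closest predecessor of ours.
It uses Sato's $b$-function for the deterministic part and, to our recollection,
a finite local decomposition of the log density ratio,
based on the Weierstrass preparation theorem, for the stochastic part.
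The standard proof today \cite{Watanabe09,Watanabe10} carries out both parts
on a resolution of singularities.
Bhattacharya, Pati and Plummer \cite{BPP} replaced its generalized functions
with elementary probability, starting from a model that is already in normal crossing form.
Wang and Yang \cite{WangYang} avoid uniform bounds on the likelihood
under an exponential moment condition,
but they obtain upper bounds on a posterior risk
and quote the asymptotics of the Laplace integral.

The proof below needs no change of coordinates, no factorization of the log density ratio,
and no expansion of a state density.
Table~\ref{tab:compare} compares it with the standard one.
\begin{table}[t]
\centering
\caption{The two parts of the proof}
\begin{tabular}{|l|p{5.2cm}|p{4.3cm}|}
\hline
Part & Standard Proof & Present Proof\\
\hline
Stochastic & Resolution, division by a monomial, and an empirical process in each chart
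& Variance of a sum in a closed subspace (Lemma~\ref{lem:fluct})\\
\hline
Deterministic & Resolution, inverse Mellin transform, and expansion of the state density
& One Fourier integral near the pole (Lemma~\ref{lem:laplace})\\
\hline
\end{tabular}
\label{tab:compare}
\end{table}
Our contributions are the following:
\begin{enumerate}
\item The main theorem of \cite{Yamazaki} is derived from two short lemmas,
whose proofs use only textbook facts.
\item The proof does not require a common support of the true and the learning models.
Watanabe's conditions include this requirement,
and the complete data violate it when there are redundant labels.
\item We show that analyticity is needed only near the true parameters,
and that analyticity of the divergences with no further condition is insufficient.
\end{enumerate}

Section~\ref{sec:def} defines the estimation and its error,
and Section~\ref{sec:free} introduces the free energy and the zeta function.
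Section~\ref{sec:main} states the conditions and the theorem.
Section~\ref{sec:disc} examines the conditions, and Section~\ref{sec:conc} concludes.
Appendix~A contains the entire proof of the theorem,
and Appendix~B proves the supplementary statements.

\section{The Latent-Variable Estimation and its Accuracy}
\label{sec:def}
Let $x$ be an observable variable and $y\in\{1,\dots,K\}$ a latent one.
The learning model is $p(x,y|w)$, with marginal $p(x|w)=\sum_y p(x,y|w)$.
The prior density $\varphi(w)$ has the support $W\subset\mathbb{R}^d$.
The true model $q(x,y)$ uses $K^*\le K$ labels, and $q(x,y)=0$ for $y>K^*$.
It is assumed to equal $p(x,y|w^*)$ for some $w^*\in W$.

The complete data $(X^n,Y^n)$ are $n$ independent pairs $(x_i,y_i)$ from $q(x,y)$,
of which only $X^n$ is observed.
Throughout, $E$ is the expectation under the true model.
With the marginal likelihoods
\begin{align*}
Z(X^n,Y^n)&=\int\prod_{i=1}^n p(x_i,y_i|w)\varphi(w)dw,\\
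Z(X^n)&=\int\prod_{i=1}^n p(x_i|w)\varphi(w)dw,
\end{align*}
the estimated and the true distributions of the labels are
\begin{align}
p(Y^n|X^n)=\frac{Z(X^n,Y^n)}{Z(X^n)},\qquad
q(Y^n|X^n)=\prod_{i=1}^n\frac{q(x_i,y_i)}{q(x_i)}.\label{eq:labels}
\end{align}
The error function of \cite{Yamazaki} is
\begin{align*}
D(n)=\frac1n E\bigg[\ln\frac{q(Y^n|X^n)}{p(Y^n|X^n)}\bigg].
\end{align*}

\section{The Free Energy and the Zeta Function}
\label{sec:free}
We treat the incomplete and the complete data together
by writing $u$ for either $x$ or $(x,y)$.
Integrals over $u$ include sums over its discrete coordinates.
For $q(u)>0$, define the log density ratio and its mean, the Kullback-Leibler divergence, by
\begin{align*}
f(u,w)=\ln\frac{q(u)}{p(u|w)},\qquad H(w)=E[f(u,w)].
\end{align*}
The empirical divergence and the average free energy are
\begin{align*}
H_n(w)=\frac1n\sum_{i=1}^n f(u_i,w),\qquad
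F(n)=-E\bigg[\ln\int e^{-nH_n(w)}\varphi(w)dw\bigg].
\end{align*}
The Laplace integral and the zeta function are
\begin{align*}
L(t)=\int e^{-tH(w)}\varphi(w)dw,\qquad
\zeta(z)=\int H(w)^z\varphi(w)dw.
\end{align*}
As in \cite{Yamazaki}, $\zeta$ denotes the meromorphic continuation of this integral,
whose poles are real and negative \cite{Atiyah}.
Its largest pole is $z=-\lambda$, and the order of this pole is $m$.
The continuation is a deep result, but it is already needed to state the theorem,
and we use it only as the definition of $\lambda$ and $m$.
As usual, $H>0$ almost everywhere under the prior;
this excludes only the degenerate case of an analytic divergence that vanishes on an open set.

The subscripts $X$ and $XY$ indicate the choices $u=x$ and $u=(x,y)$, respectively.

\section{Asymptotic Analysis of the Error Function}
\label{sec:main}
This section states the theorem and extends it to the setting of mixture models.

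\subsection{Conditions for the Analysis}
The hypotheses of \cite{Yamazaki} are identified there with
Fundamental Conditions I and II of \cite{Watanabe09}.
We need the following parts of them.
\begin{description}
\item[(A1)] For both choices of $u$, the function $f(u,\cdot)$ extends holomorphically,
and measurably in $u$, to a fixed bounded open set $U\subset\mathbb{C}^d$ containing $W$,
and $E[\sup_{w\in U}|f(u,w)|^2]<\infty$.
\item[(A2)] The support $W$ is compact, and $\varphi$ is the product of
a positive smooth function and a nonnegative analytic function on $W$.
\end{description}
The form of the prior serves only to make the poles available.
Fundamental Condition I is phrased in terms of $L^s(q)$-valued holomorphy with $s\ge2$,
which implies (A1).\footnote{By the Cauchy estimates, the local power series converge
for almost every $u$ and have square-integrable majorants.
Finitely many of them give a version of $f$ satisfying (A1) on a smaller $U$.
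By Fubini's theorem, the marginal likelihood is almost surely unchanged.}
It also requires a common support and a moment condition under an envelope of the model densities,
and we use neither.

In \cite{Yamazaki}, the first condition is abbreviated to the analyticity of $H_X$ and $H_{XY}$.
Section~\ref{sec:disc} shows that the theorem is false if nothing more than this abbreviation is assumed,
and that our proof also covers it for smooth models with square-integrable derivatives.

\subsection{Asymptotic Form of the Error Function}
\begin{theorem}
\label{th:main}
Under (A1) and (A2),
\begin{align*}
D(n)=(\lambda_{XY}-\lambda_X)\frac{\ln n}{n}
-(m_{XY}-m_X)\frac{\ln\ln n}{n}+O\bigg(\frac1n\bigg).
\end{align*}
\end{theorem}
Appendix~A gives the proof.
This is the main theorem of \cite{Yamazaki}, where the remainder is stated as $o(\ln\ln n/n)$.

\subsection{Application to Mixture Models}
In a mixture model, $H_{XY}$ is infinite where the mixing ratio of a true label vanishes.
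The support of a Dirichlet prior contains such points,
so the following local version is useful.
Let $W^t=\{w\in W:H(w)=0\}$ be the true parameter set.
\begin{corollary}
\label{cor:local}
Suppose that $p(u|w)$ is continuous in $w\in W$.
Theorem~\ref{th:main} remains valid if, for each choice of $u$,
the set $U$ in (A1) is only required to contain $W^t$.
\end{corollary}
Here the zeta integral is taken over a small neighborhood of $W^t$.
The rest of $W$ contributes a function holomorphic in $\mathrm{Re}\,z<0$
and does not affect the poles.
Appendix~B gives the proof.
\begin{example}
In a binomial mixture, $u$ takes finitely many values and $p(u|w)$ is a polynomial in $w$.
The local form of (A1) holds on any bounded complex neighborhood of $W^t$
on which $|p(u|w)/q(u)-1|<1/2$ for all $u$ with $q(u)>0$.
\end{example}

\section{Discussion}
\label{sec:disc}
The coefficients in Theorem~\ref{th:main} depend only on the divergences and the prior.
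We now ask whether the conditions can also be placed on these alone.

\subsection{Failure of the Formula under Analytic Divergences Alone}
\begin{example}
\label{ex:fail}
Let the prior be uniform on $W=[0,1]$, and let $w^*=0$.
Let $x=(\alpha,\beta,\gamma)$ have independent coordinates,
where $\alpha$ is uniform on $(0,2)$, $\beta$ is uniform on $(0,2\pi)$,
and $\gamma$ is normal with mean $w$ and variance one.
Fix a nonzero smooth function $0\le b\le1/2$ with compact support in $(0,1)$.
For $y\in\{1,2\}$, put
\begin{align*}
p(y|x,w)&=\tfrac12\big[1+(-1)^y\{b(\alpha-1)+s_w(x)\}\big],\\
s_w(x)&=b(\alpha/w)\cos(\beta+\alpha/w^2),\qquad s_0(x)=0.
\end{align*}
Since $s_w(x)=0$ for $w\le\alpha$, the model is $C^\infty$ in $w$ at every $(x,y)$.
Both divergences are polynomials, with $(\lambda_X,m_X)=(1/2,1)$ and $(\lambda_{XY},m_{XY})=(1,1)$.
Nevertheless,
\begin{align*}
nD(n)\le\tfrac12\ln n-\ln\ln n+O(1).
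\end{align*}
\end{example}
The calculation is in Appendix~B.
The formula thus fails even with the remainder $o(\ln\ln n/n)$,
and some condition on the log density ratio is indispensable.

\subsection{Smooth Models with Analytic Divergences}
What the example lacks is integrability of the derivatives.
\begin{corollary}
\label{cor:smooth}
Let $W$ be the closure of its interior and be defined by finitely many analytic inequalities.
In Theorem~\ref{th:main}, (A1) can be replaced by the following condition for both choices of $u$:
on an open set $U\subset\mathbb{R}^d$ containing $W$, the divergence $H$ is analytic,
$f(u,\cdot)$ is $C^\infty$, and $E\int_U|\partial_w^{\nu}f|^2dw<\infty$ for every multi-index $\nu$.
\end{corollary}
Appendix~B gives the proof, in which only the first step of Lemma~\ref{lem:fluct} changes.
This variant lies outside Watanabe's conditions,
and it is the only place where we work on a resolution of singularities.

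\section{Conclusions}
\label{sec:conc}
The asymptotic error of the Bayes latent-variable estimation follows from two comparisons.
The log likelihood ratio lies between two multiples of the divergence,
up to a term with bounded mean,
and the Laplace integral lies between two multiples of $t^{-\lambda}(\ln t)^{m-1}$.
The logarithm turns the constants lost in these comparisons into a bounded remainder.
Resolution of singularities remains the tool for computing the poles of a given model
and for finding the limit law of the constant-order term,
neither of which is part of the theorem.

\section*{Appendix A.}
This appendix proves Theorem~\ref{th:main}.
We use four standard facts.
\begin{description}
\item[Krull's theorem.] The ring of holomorphic germs at a point of $\mathbb{C}^d$
is Noetherian and local.
Hence each ideal satisfies $I=\bigcap_N(I+\mathfrak{m}^N)$,
where $\mathfrak{m}^N$ consists of the germs with no Taylor terms of degree below $N$ \cite{GR}.
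\item[Uniform boundedness principle.] A pointwise bounded family
of continuous linear functionals on a Banach space is bounded in norm.
\item[Pinsker's inequality.] Probability densities satisfy
$\int(p-q)^+\le\{\frac12\int q\ln(q/p)\}^{1/2}$.
\item[Landau's theorem.] The abscissa of convergence of the Laplace transform
of a positive measure on $[0,\infty)$, if finite, is a singular point of the transform
\cite[Chapter II]{Widder}.
\end{description}

\subsection*{Fluctuation of the Empirical Divergence}
\begin{lemma}
\label{lem:fluct}
There are random variables $R_n\ge0$ with $\sup_nE[R_n]<\infty$ such that, almost surely,
\begin{align*}
|nH_n(w)-nH(w)|\le\frac n2H(w)+R_n\qquad\text{for all }w\in W.
\end{align*}
\end{lemma}
Bounds of this type are due to Watanabe (see Lemmas 1 and 2 of \cite{Watanabe10}).
The first step below is the usual proof of Cartan's theorem that ideals are closed \cite{GR},
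and Eq.~\ref{eq:pinsker} is an inequality of Pinsker and Barron \cite{Barron}.

\medskip\noindent{\bf Proof:}
Let $\mathcal{B}$ be the separable Hilbert space of square-integrable holomorphic functions on $U$.
By the Cauchy estimates, each Taylor coefficient at a point of $U$
is a continuous functional on $\mathcal{B}$.
By (A1), $f_u=f(u,\cdot)$ is a random element of $\mathcal{B}$ with $E\|f_u\|^2<\infty$,
and $H$ is bounded on $W$.
Consider the linear subspace
\begin{align*}
J=\{g\in\mathcal{B}:\ |g|\le C\sqrt{H}\text{ on }W\text{ for some constant }C\}.
\end{align*}

First, $J$ is closed.
For $w_0\in W$, the germs that are $O(\sqrt H)$ on $W$ near $w_0$ form an ideal $I_{w_0}$.
Since $W$ is compact, $g\in J$ if and only if its germ belongs to $I_{w_0}$ for every $w_0\in W$.
By Krull's theorem, this means that the germ belongs to $I_{w_0}+\mathfrak{m}^N$ for all $w_0$ and $N$.
Each of these requirements is a linear condition on finitely many Taylor coefficients,
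and is therefore closed.

Thus $J$ is a Hilbert space.
The functionals $g\mapsto g(w)/\sqrt{H(w)}$, where $w\in W$ and $H(w)>0$,
are pointwise bounded on $J$ by its definition.
The uniform boundedness principle gives a single constant $C_0$ such that
\begin{align}
|g(w)|\le C_0\|g\|\sqrt{H(w)}\qquad(g\in J,\ w\in W);\label{eq:uniform}
\end{align}
both sides vanish when $H(w)=0$.

Second, $f_u\in J$ almost surely.
From $|f|=f+2(\ln(p/q))^+\le f+2(p/q-1)^+$ and Pinsker's inequality,
\begin{align}
E|f(u,w)|\le H(w)+\sqrt{2H(w)}\qquad(w\in W).\label{eq:pinsker}
\end{align}
Since $H$ is bounded, $E[1_Af_u]\in J$ for every event $A$.
The component of $f_u$ orthogonal to $J$ therefore has integral zero over every event,
so it vanishes almost surely.

Last, put $\xi_n=n^{-1/2}\sum_{i=1}^n(f_{u_i}-E[f_u])$.
It belongs to $J$, and independence gives $E\|\xi_n\|^2\le E\|f_u\|^2$.
By Eq.~\ref{eq:uniform},
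\begin{align*}
|nH_n(w)-nH(w)|=\sqrt n\,|\xi_n(w)|\le C_0\|\xi_n\|\sqrt{nH(w)}
\le\frac n2H(w)+\frac{C_0^2}{2}\|\xi_n\|^2.
\end{align*}
Take the last term as $R_n$.
{\bf (End of Proof)}

\subsection*{Order of the Laplace Integral}
\begin{lemma}
\label{lem:laplace}
As $t\to\infty$, $-\ln L(t)=\lambda\ln t-(m-1)\ln\ln t+O(1)$.
\end{lemma}
We borrow the smoothing step from the proof of the Wiener-Ikehara theorem \cite{Korevaar}.
The minorant at the end is a device known from Ingham-type inequalities \cite{KL}.

\medskip\noindent{\bf Proof:}
Rescaling $H$ changes neither the pole nor the assertion, so let $H\le1$.
The function $\zeta$ is the Laplace transform of the prior law of $-\ln H$.
By Landau's theorem, its integral converges for $\mathrm{Re}\,z>-\lambda$.
Writing the principal part at the pole as a Laplace transform, we have
\begin{align}
\int H^{s-\lambda}\varphi\,dw=\int_0^\infty P(r)e^{-sr}dr+h(s)
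\qquad(\mathrm{Re}\,s>0),\label{eq:pole}
\end{align}
where $P(r)=cr^{m-1}+\cdots$ is a real polynomial with $c\ne0$,
and $h$ extends holomorphically to a disc $|s|<2\rho$.

Call a nonzero function $k\ge0$ a \emph{kernel} if $k(v)=\int g(\tau)e^{i\tau v}d\tau$
for a smooth $g$ with compact support in $(-\rho,\rho)$.
A kernel decreases faster than any power of $|v|$.
Put $s=\varepsilon+i\tau$ in Eq.~\ref{eq:pole},
multiply by $g(\tau)t^{i\tau}$, and integrate over $\tau$.
Then let $\varepsilon\downarrow0$, using monotone convergence on the left
and dominated convergence on the right.
This gives
\begin{align}
\int k(\ln(tH))H^{-\lambda}\varphi\,dw
&=\int_0^\infty k(\ln t-r)P(r)dr+\int g(\tau)h(i\tau)t^{i\tau}d\tau\nonumber\\
&=\bigg\{c\int k(v)dv+o(1)\bigg\}(\ln t)^{m-1}.\label{eq:kernel}
\end{align}
The second line follows from dominated convergence in the variable $v=\ln t-r$
and the Riemann-Lebesgue lemma.

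One kernel is $k_0(v)=|\int g_0(\tau)e^{i\tau v}d\tau|^2$,
where $g_0\ne0$ is smooth with compact support in $(-\rho/2,\rho/2)$.
The left side of Eq.~\ref{eq:kernel} is nonnegative, so $c>0$.
The convolution $k=k_0*e^{-\lambda|\cdot|}$ and the function $v^2k(v)$ are also kernels,
because the first operation multiplies $g$ by $2\lambda/(\lambda^2+\tau^2)$
and the second replaces $g$ by $-g''$.
By the triangle inequality, $k(v)\ge e^{-\lambda|v|}k(0)$, and $k(0)>0$.
Choose $a$ so large that $\int(a^2-v^2)k(v)dv>0$.
There are constants $C_1,C_2>0$ such that
\begin{align*}
C_1(a^2-v^2)k(v)\le\exp(\lambda v-e^v)\le C_2k(v)\qquad(v\in\mathbb{R}),
\end{align*}
since the left side is positive only on a bounded interval
and the middle term is positive, continuous and $O(e^{-\lambda|v|})$.
Substitute $v=\ln(tH)$ and integrate against $H^{-\lambda}\varphi\,dw$.
The middle term becomes $t^\lambda L(t)$.
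By Eq.~\ref{eq:kernel}, each outer term is asymptotic to a positive multiple of $(\ln t)^{m-1}$.
{\bf (End of Proof)}

\subsection*{Proof of Theorem \ref{th:main}}
{\bf Proof:}
Lemma~\ref{lem:fluct} gives
\begin{align}
e^{-R_n}L(3n/2)\le\int e^{-nH_n(w)}\varphi(w)dw\le e^{R_n}L(n/2).\label{eq:sandwich}
\end{align}
Taking logarithms and expectations and applying Lemma~\ref{lem:laplace},
we obtain Eq.~\ref{eq:F} for both choices of $u$.
By Eq.~\ref{eq:labels},
\begin{align*}
nD(n)=E\bigg[\ln\frac{\prod_iq(x_i,y_i)}{Z(X^n,Y^n)}\bigg]
-E\bigg[\ln\frac{\prod_iq(x_i)}{Z(X^n)}\bigg]=F_{XY}(n)-F_X(n),
\end{align*}
and the theorem follows.
{\bf (End of Proof)}

\section*{Appendix B.}
This appendix proves the supplementary statements.
Theorem~\ref{th:main} does not depend on them.

\subsection*{Proof of Corollary \ref{cor:local}}
{\bf Proof:}
We discard the distant parameters by the classical testing argument of Schwartz \cite{Schwartz}.
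By Scheff\'e's lemma, $w\mapsto p(\cdot|w)$ is continuous in $L^1$, so $W^t$ is compact.
Take a compact neighborhood $V\subset U$ of $W^t$ in $W$,
and let $W'$ be the closure of $W\setminus V$.
It is compact and disjoint from $W^t$, and $\inf_{W'}H>0$ by Pinsker's inequality.
Write $Z_B=\int_Be^{-nH_n}\varphi\,dw$.
Both lemmas and Eq.~\ref{eq:sandwich} apply on $V$, with the Laplace integral $L_V$.
Since $Z_W\ge Z_V$ and $\ln(1+r)\le\sqrt r$,
\begin{align*}
-R_n+\ln L_V(3n/2)\le\ln Z_W\le R_n+\ln L_V(n/2)+\sqrt{Z_{W'}/L_V(n/2)}.
\end{align*}
As $L_V$ decreases only polynomially,
it suffices to show that $E\sqrt{Z_{W'}}$ decreases exponentially.

For $w_1\in W'$, choose a set $A$ with $\Delta=\int_A\{q(u)-p(u|w_1)\}du>0$,
and put $h=1+\varepsilon1_A$.
At $w=w_1$, the product $E[1/h]\int h(u)p(u|w)du$ equals $1-\varepsilon\Delta+O(\varepsilon^2)$.
For a small fixed $\varepsilon>0$, it is therefore at most some $\theta<1$
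on a neighborhood $B$ of $w_1$.
The Cauchy-Schwarz inequality and Fubini's theorem give
\begin{align*}
\big(E\sqrt{Z_B}\big)^2\le E\Big[\prod_i h(u_i)^{-1}\Big]\,
E\Big[Z_B\prod_i h(u_i)\Big]\le\theta^n.
\end{align*}
Finitely many such $B$ cover $W'$, and the square root is subadditive.
{\bf (End of Proof)}

\subsection*{Calculation for Example \ref{ex:fail}}
{\bf Proof:}
The incomplete data satisfy (A1) with $H_X(w)=w^2/2$,
so $F_X(n)=\frac12\ln n+O(1)$.
For the complete data, the likelihood ratio is
\begin{align*}
e^{-f(u,w)}=e^{w\gamma-w^2/2}\{1+(-1)^ys_w(x)\},
\end{align*}
and the true label is uniform given $x$ whenever $\alpha<1$.
Integrating over $\beta$ and rescaling $\alpha$, we find
$H_{XY}(w)=w^2/2-\frac12E\ln(1-s_w^2)=w^2/2+c_1w$ with $c_1>0$.
This gives the stated poles.
Also $E[f(u,w)^2]=O(w)$.

Put $\delta=(\ln n)/(4n)$ and $T=\delta^{-1}\int_0^\delta e^{-nH_n(w)}dw$,
so that $E[T]=1$.
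For $w,v\in(0,\delta]$, we have $E[e^{-f(u,w)-f(u,v)}]=e^{wv}(1+E[s_ws_v])$, where
\begin{align*}
E[s_ws_v]=\frac14\int_0^\delta b(\alpha/w)b(\alpha/v)\cos\{\alpha(w^{-2}-v^{-2})\}d\alpha.
\end{align*}
This is at most $\delta$ in absolute value.
It is also $O(\delta^3/|w-v|)$ by integration by parts,
because $b(\alpha/w)b(\alpha/v)$ has total variation at most $\int|b'|$
and $|w^{-2}-v^{-2}|\ge2|w-v|/\delta^3$.
Separating the pairs according to whether $|w-v|\ge\delta^{3/2}$, we obtain
\begin{align*}
E[T^2]\le e^{n\delta^2}\big\{e^{O(n\delta^{3/2})}+2\delta^{1/2}e^{n\delta}\big\}
=1+O(n^{-1/5}).
\end{align*}
Hence $\Pr(T<1/2)=O(n^{-1/5})$.
By Jensen's inequality, $-\ln T\le S$, where $S=\delta^{-1}\int_0^\delta nH_n(w)dw$
satisfies $E[S^2]=O(n\delta+n^2\delta^2)=O((\ln n)^2)$.
Therefore
\begin{align*}
E[-\ln T]\le\ln2+\{E[S^2]\Pr(T<1/2)\}^{1/2}=O(1).
\end{align*}
It follows that $F_{XY}(n)\le-E[\ln(\delta T)]\le\ln n-\ln\ln n+O(1)$.
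Subtracting $F_X(n)$ gives the asserted bound.

The same failure occurs with a redundant label.
Give a third label the probability $w^2/2$, and multiply the other two probabilities by $1-w^2/2$.
This leaves $p(x|w)$ and the largest poles unchanged,
and it multiplies the likelihood on $[0,\delta]$ by $1-o(1)$.
{\bf (End of Proof)}

\subsection*{Proof of Corollary \ref{cor:smooth}}
{\bf Proof:}
Apply resolution of singularities \cite{Hironaka} to $H$ and the functions defining $W$,
as in Section 4.3 of \cite{Watanabe10}.
It gives finitely many analytic maps $\Phi:[0,1]^d\to W$ whose images cover $W$,
such that each $H(\Phi(v))$ lies between two positive multiples of a monomial $\prod_jv_j^{\kappa_j}$.
Put $\nu_j=\lceil\kappa_j/2\rceil$, and let $r$ bound $\sum_j\nu_j$ for all of the maps.
In the proof of Lemma~\ref{lem:fluct}, take for $\mathcal{B}$
the $L^2$ Sobolev space on $U$ of an integer order greater than $r+d/2$.
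Then $E\|f_u\|^2<\infty$, and $g\mapsto G=g\circ\Phi$
is continuous from $\mathcal{B}$ to $C^r([0,1]^d)$.

If $g\in J$, then $\partial_j^{\,l}G=0$ on $\{v_j=0\}$
for every $\Phi$, every $j$ and every $l<\nu_j$.
Conversely, these equations and Taylor's formula in each variable give
$|G(v)|\le\sup|\partial^\nu G|\prod_jv_j^{\nu_j}$, so that $g\in J$.
Thus $J$ is closed, and the rest of Appendix~A applies without change.
{\bf (End of Proof)}

\end{document}
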